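# Acceleration without a Convergent Flow: Explicit Euler Can Succeed Where Accurate Integrators Diverge

Claude

*Autonomous unpublished manuscript*

## Abstract

Accelerated optimizers are commonly explained as discretizations of ordinary differential equations (ODEs) whose solutions converge fast. Zhang et al. (2021) showed that the explicit Euler method is good enough for this purpose. We show that the ODE need not converge at all.

For every sufficiently large condition number $\kappa$, we construct an ODE with constant coefficients and one gradient term. Its explicit Euler discretization converges at rate $1-c/\sqrt\kappa$ on the whole smooth strongly convex class, in every dimension. Yet on one function of this class, in dimension four, the exact flow has exponentially divergent solutions. So do semi-implicit Euler, implicit Euler, and all Runge–Kutta methods of order at least two whose coefficients obey a prescribed bound, at the same step-size and at every smaller one. So does explicit Euler itself, once its step is shortened by a prescribed, arbitrarily small fraction.

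In the other direction, we prove that the flow and all smaller Euler steps inherit the rate, to first order, whenever a causal Zames–Falb multiplier certifies it.

## 1 Introduction

Momentum methods are the standard way to speed up gradient descent. Let $\mathcal F_{\mu,L}$ be the class of $L$-smooth, $\mu$-strongly convex functions $f:\mathbb R^d\to\mathbb R$, with $d$ arbitrary, and let $\kappa=L/\mu$. A method is *accelerated* if it converges on all of $\mathcal F_{\mu,L}$ at rate $(1-c/\sqrt\kappa)^k$, with $c>0$ independent of $\kappa$. The first such method is due to Nesterov (1983).

**Continuous-time models for acceleration.** Following Polyak (1964) and Su et al. (2014), acceleration is often explained in two steps. One finds an ODE that converges fast, and then an integrator that keeps its speed. The second step has been credited to symplectic structure (Betancourt et al., 2018; Shi et al., 2019; França et al., 2020) or to high order (Zhang et al., 2018).

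**Explicit Euler is enough.** Zhang et al. (2021) questioned the need for such integrators, using the model
$$
\dot X=-m\nabla f(X)-nV,\qquad \dot V=\nabla f(X)-qV. \tag{GM-ODE}
$$
They proved that both its explicit and its semi-implicit Euler discretizations give Nesterov's method, for different $(m,n,q)$, and that both underlying flows are accelerated. Their work thus removes the need for a good integrator and keeps the good ODE.

**Is a good ODE needed?** Every iteration $z_{k+1}=\Phi(z_k)$ is the explicit Euler discretization, with step $h$, of $\dot Z=(\Phi(Z)-Z)/h$. The question is whether this flow must be fast when the iteration is accelerated.

There is good reason to expect so. On quadratics, $|1+hs|\le\rho$ forces $\operatorname{Re}s\le-(1-\rho)/h$ for each eigenvalue $s$, so explicit Euler cannot stabilize an unstable flow. On general functions, a convex Lyapunov function for $\Phi$ is also one for every shorter Euler step.

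**Connection to earlier work.** Known negative results go in the other direction: the flow is fast and a discretization is not. The heavy-ball method is the main example (Goujaud et al., 2023; see also Dobson et al., 2023, and Pasechnyuk-Vilensky and Takáč, 2026). Ushiyama et al. (2025) study how much of a continuous-time rate survives the step-size limits of linear stability.

Our tools come from control theory. We use the multipliers of Zames and Falb (1968), which Lessard et al. (2016) brought to optimization, in a rate-weighted noncausal form (Freeman, 2018; Michalowsky et al., 2021). The design is guided by the fact that the phases of such a multiplier at two harmonics constrain each other (Heath et al., 2024). Rotating trajectories were used to disprove convergence by Kharitenko and Scherer (2022) and Goujaud et al. (2023).

**Our contribution.** We show that a good ODE is not needed. There is an accelerated method whose flow diverges, and whose convergence depends on the leading discretization error of explicit Euler. To our knowledge, this is the first such example. We also identify a broad class of convergence proofs that rule the phenomenon out.

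## 2 Summary of the results

We study linear ODEs with constant coefficients and one gradient term:
$$
\dot Z=AZ+Bu(X),\qquad X=-CZ,\qquad u(x):=\frac{\nabla f(x)-\mu x}{L-\mu}. \tag{LG-ODE}
$$
The state $Z$ consists of finitely many vectors in $\mathbb R^d$. The real matrix $A$, column $B$ and row $C$ form linear combinations of them. Using $u$ in place of $\nabla f$ only changes $A$ and $B$. Put
$$
H(s)=C(sI-A)^{-1}B,\qquad G(s)=1+H(s).
$$
We require that $A$ be invertible and that $G(0)=\kappa$. Then there is a unique equilibrium $z^*$, and $-Cz^*$ is the minimizer $x^*$.

Fix $\varepsilon\in(0,1/2]$. For all large $\kappa$ we construct an LG-ODE with eight state vectors, and a step-size $h$ depending only on $\varepsilon$, that behave as follows.

| Integrator | Step-size $\tau$ | Behaviour |
|---|---|---|
| Explicit Euler | $\tau=h$ | accelerated on $\mathcal F_{\mu,L}$ (Thm. 3) |
| Exact flow | – | diverges (Thm. 1) |
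| Explicit Euler | $\tau\notin((1-\varepsilon)h,(1+\varepsilon)h)$ | diverges (Thm. 5) |
| Semi-implicit or implicit Euler | $\tau\le h/\varepsilon$ | diverges (Thm. 5) |
| Runge–Kutta of order $\ge2$, obeying the bounds (7) | $\tau\le h/\varepsilon$ | diverges (Thm. 5) |

Here "diverges" means that some trajectory grows exponentially on some $f\in\mathcal F_{\mu,L}$. A single explicit function on $\mathbb R^4$ serves in all cases except long explicit Euler steps, which already fail on a quadratic.

Thm. 4 is the positive counterpart. For any LG-ODE, a causal certificate for one Euler step-size gives convergence for all shorter steps and for the flow.

## 3 Continuous-time analysis

GM-ODE is a single oscillator driven by the gradient. It follows from $\ddot P+q\dot P=\nabla f(X)$ by setting $V=\dot P$ and $X=-(n+qm)P-m\dot P$. Our model has four oscillators:
$$
\ddot P_r+q_r\dot P_r+g_rP_r=u(X)\quad(r=0,1,2,3),\qquad X=-\sum_{r=0}^3(\alpha_rP_r+\beta_r\dot P_r). \tag{4M-ODE}
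$$

**Choice of the coefficients.** Given $\delta>0$, an integer $N$ and $\gamma>0$, set
$$
K=\delta^{-2},\quad h=\frac{2\pi}N,\quad w=\frac h\delta,\quad w_j=\sqrt j\,w,\quad d_j=w_j+\frac{hj^2}2\qquad(j=1,2).
$$
The polynomials $D_r(s)=s^2+q_rs+g_r$ are
$$
D_0=(s+\gamma)^2,\qquad D_j=(s+d_j)^2+(j-w_j)^2,\qquad D_3=s^2+s/K+5.
$$
Define $G=FW_0W_1W_2$, where
$$
F=1+\frac K{s+\gamma}+\frac{Ks}{D_3},\qquad W_0=\frac{s+2w^2}{s+\gamma},\qquad W_j=\frac{(s+d_j)^2+(j+w_j)^2}{D_j}. \tag{1}
$$
The weights $\alpha_r,\beta_r$ come from the partial fractions
$$
G-1=\sum_{r=0}^3\frac{\alpha_r+\beta_rs}{D_r}.
$$
Finally, $\gamma$ is the unique positive solution of
$$
G(0)=\Big(1+\frac K\gamma\Big)\frac{2w^2}\gamma\,W_1(0)W_2(0)=\kappa. \tag{2}
$$
In particular, $\gamma\sqrt\kappa$ tends to a positive constant as $\kappa\to\infty$.

**Standing assumption.** Given $\varepsilon$, we choose $\delta$ small enough, then $N$ large enough, then $\kappa_0$ large enough. All statements about 4M-ODE refer to these choices and to any $\kappa\ge\kappa_0$.

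**The objective.** Identify $\mathbb R^4$ with $\mathbb C^2$, keeping the real inner product. Let $U(t)=\operatorname{diag}(e^{it},e^{2it})$ and $u^\circ=(3,1)$. Define
$$
\Theta(v)=\max_t\langle U(t)u^\circ,v\rangle,\qquad \psi_0(x)=\min_v\Big\{\frac{2\,\Theta(v)^2}{21K}+\frac12\|x-v\|^2\Big\},
$$
$$
\psi=(1-2h)\psi_0+\tfrac h2\|\cdot\|^2,\qquad f_\sharp=\tfrac\mu2\|\cdot\|^2+(L-\mu)\psi.
$$
The function $\Theta$ is convex and nonnegative. Hence $\psi_0$ is the Moreau envelope of a convex function, and is convex and $1$-smooth. It follows that $f_\sharp\in\mathcal F_{\mu,L}$, with minimizer $0$ and $u=\nabla\psi$. Homogeneity and rotation invariance give
$$
\nabla\psi\big(rU(t)x\big)=rU(t)\nabla\psi(x)\qquad(r>0,\ t\in\mathbb R). \tag{3}
$$

A solution starts *at rest at $x_0$* if its initial state is the equilibrium the model would have if $x_0$ were the minimizer. For GM-ODE this is the usual condition $V(0)=0$.

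> **Theorem 1 (Continuous-time instability).**
> (a) On $f_\sharp$, 4M-ODE has solutions starting arbitrarily close to the equilibrium such that $\|X(t)\|\ge e^{\varepsilon ht/8}\|X(0)\|>0$ for all $t\ge0$.
> (b) On some $f\in\mathcal F_{\mu,L}$ in dimension five, a solution started at rest diverges exponentially.

*Proof sketch.* We look for a solution $X(t)=e^{w\lambda t}U((1+w\nu)t)X(0)$, which oscillates at frequencies near $1$ and $2$. By (3), this is a finite-dimensional problem. With $\sigma=\delta/2$, it reduces to leading order to $\nu=0$ and
$$
9(\lambda+\sigma)=2\sqrt2\,(\lambda+4\sigma). \tag{4}
$$
Since $2\sqrt2<9<8\sqrt2$, the growth rate $\lambda$ is positive. The full proof is in App. A.

**Remark 1.** The terms $\sigma$ and $4\sigma$ in (4) come from the friction $hj^2/2$ in $d_j$. Friction on the first oscillator lowers $\lambda$, while friction on the second raises it. This resembles dissipation-induced instability in mechanics (Krechetnikov and Marsden, 2007).

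## 4 Discretization and acceleration

Explicit Euler with step $h$ reads
$$
z_{k+1}=z_k+h\big(Az_k+Bu(x_k)\big),\qquad x_k=-Cz_k. \tag{EE}
$$
It uses one gradient per iteration.

### 4.1 Certificates of convergence

Let $\rho\in(0,1)$, and suppose that $T=(I+hA)/\rho$ has spectral radius less than $1$. A *certificate of rate $\rho$* is a series
$$
M(\zeta)=m_0-\sum_{l\ne0}m_l\zeta^{-l},\qquad m_l\ge0,
$$
that converges at $\rho$ and at $1/\rho$ and satisfies, for some $c>0$,
$$
M(\rho)\ge0,\qquad M(1/\rho)\ge0,\qquad \operatorname{Re}\Big[M(\zeta)\,G\Big(\frac{\rho\zeta-1}h\Big)\Big]\ge c\quad\text{for }|\zeta|=1. \tag{5}
$$
It is *causal* if $m_l=0$ for all $l<0$.

The next lemma is a version of the known multiplier criterion. We prove it in App. B because we need its constants.

> **Lemma 2.** If EE on an LG-ODE has a certificate of rate $\rho$, then for every $f\in\mathcal F_{\mu,L}$,
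> $$\|z_k-z^*\|\le\rho^k\Big(\|T^k\|+\frac{2m_0\|B\|\|C\|}{c\rho}\,h\sum_{l\ge0}\|T^l\|^2\Big)\|z_0-z^*\|.$$

### 4.2 Explicit Euler is accelerated on a divergent ODE

> **Theorem 3 (Convergence of EE).** There are $c_0,C_0>0$, depending only on $\varepsilon$, such that EE with step $h$ on 4M-ODE satisfies
> $$\|z_k-z^*\|\le C_0\,\kappa^2\big(1-c_0/\sqrt\kappa\big)^k\|z_0-z^*\|$$
> for every dimension, every $f\in\mathcal F_{\mu,L}$ and every initial state.

*Proof sketch.* We take $\rho^2=1-h\gamma$ and
$$
M(\zeta)=\frac{1-\rho\zeta^{-1}}h+\frac{\rho^N+\rho^{-N}-\zeta^N-\zeta^{-N}}{8\pi^2w^2}. \tag{6}
$$
The first term compares consecutive iterates. The second compares iterates $N$ steps apart, in both directions. Explicit Euler cancels the friction $hj^2/2$ in $d_j$. After this cancellation, the factors $W_0,W_1,W_2$ undo the phase of $M$ near the frequencies $0,1,2$. What remains is $F$, which has positive real part. The full proof is in App. B.

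By the eigenvalue argument in Sec. 1, Thm. 3 implies that the flow of 4M-ODE is accelerated on every quadratic in $\mathcal F_{\mu,L}$. Linear stability analysis therefore cannot detect Thm. 1.

### 4.3 Causal certificates do transfer to the flow

Causal multipliers underlie the analysis of Nesterov's method by Lessard et al. (2016) and of the triple momentum method by Van Scoy et al. (2018). For such certificates, the expected relation between method and flow holds with any number of states.

> **Theorem 4 (Transfer).** Suppose that EE with step $h$ on an LG-ODE has a causal certificate of rate $\rho$. Then there is a constant $C_1$ such that, for all $f\in\mathcal F_{\mu,L}$ and $\theta\in(0,1]$, EE with step $\theta h$ and the exact flow satisfy
> $$\|z_k-z^*\|^2\le C_1\big(1-\theta(1-\rho^2)\big)^k\|z_0-z^*\|^2,$$
> $$\|Z(t)-z^*\|^2\le C_1e^{-(1-\rho^2)t/h}\|Z(0)-z^*\|^2.$$

*Proof.* Put
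$$
\rho_\theta^2=1-\theta+\theta\rho^2,\qquad \phi(\zeta)=\frac{\rho_\theta\zeta-1+\theta}{\theta\rho}.
$$
We claim that $M\circ\phi$ is a certificate of rate $\rho_\theta$ for the step $\theta h$, with the same $m_0$ and $c$.

The expansion of $1/\phi$ in powers of $\zeta^{-1}$ has nonnegative coefficients and no constant term. It converges at $\rho_\theta$, and $\phi(\rho_\theta)=\rho$. Hence $M\circ\phi$ is causal, has the required signs, and is nonnegative at $\rho_\theta$. It is then also nonnegative at $1/\rho_\theta$.

Concavity of the square root gives $\rho_\theta\ge1-\theta+\theta\rho$, so $|\phi|\ge1$ on the unit circle. Since $M$ is causal, the product in (5) is analytic on $|\zeta|\ge1$, including at infinity. By the minimum principle, its real part is at least $c$ there. Moreover,
$$
\frac{\rho\phi(\zeta)-1}h=\frac{\rho_\theta\zeta-1}{\theta h}.
$$
This proves (5) for $M\circ\phi$.

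Choose an operator norm in which $T$ has norm $t_0<1$. In this norm, $T_\theta=(I+\theta hA)/\rho_\theta$ is bounded by
$$
\frac{1-\theta+\theta\rho t_0}{\rho_\theta}\le1-\theta\rho(1-t_0).
$$
This completes the claim. It also bounds $\|T_\theta^k\|$ and $\theta h\sum_l\|T_\theta^l\|^2$ uniformly in $k$ and $\theta$, so Lemma 2 gives the first inequality. For the second, take $\theta=t/(kh)$ and let $k\to\infty$. ∎

## 5 Behaviour of the discretization error

We now apply other integrators to 4M-ODE, with a step-size $\tau>0$.

**Discretization schemes.** Semi-implicit Euler (SIE) updates the positions first and the velocities second:
$$
P_r^+=P_r+\tau V_r,\qquad V_r^+=V_r+\tau\big(u(\hat x)-q_rV_r-g_rP_r^+\big),\qquad \hat x=-\sum_r(\alpha_rP_r^++\beta_rV_r).
$$
We also consider explicit or implicit Runge–Kutta methods with any number of stages, whose coefficients $(a_{il})$ and weights $(b_l)$ satisfy
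$$
\sum_lb_l=1,\qquad\sum_l|b_l|\le\frac1\varepsilon,\qquad\max_i\sum_l|a_{il}|\le\frac1\varepsilon. \tag{7}
$$
We measure the leading error of such a method against that of EE with step $h$ by
$$
\chi=\frac\tau h\Big(1-2\sum_{i,l}b_ia_{il}\Big).
$$
Explicit Euler has $\chi=\tau/h$, and implicit Euler has $\chi=-\tau/h$. Every method of order at least two has $\chi=0$. The classical fourth-order method and the symplectic implicit midpoint rule are two such methods that satisfy (7).

> **Theorem 5 (The error of EE is needed).**
> (a) Let $\tau\le h/\varepsilon$. Take SIE, or a Runge–Kutta method satisfying (7) and $\chi\le1-\varepsilon$. On $f_\sharp$, it has trajectories starting arbitrarily close to the equilibrium such that $\|x_k\|\ge e^{\varepsilon hk\tau/8}\|x_0\|>0$ for all $k$.
> (b) On a one-dimensional quadratic in $\mathcal F_{\mu,L}$, explicit Euler has exponentially divergent trajectories for every $\tau\ge(1+\varepsilon)h$.

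*Proof sketch.* The integrator cancels a fraction $\chi$ of the friction $hj^2/2$. Thus (4) holds with $\sigma=(1-\chi)\delta/2$, and $\lambda$ remains positive. If explicit Euler cancels too much friction, the first oscillator becomes linearly unstable. The full proof is in App. C.

> **Corollary 6.** On $f_\sharp$, no convex function of the state with bounded sublevel sets is nonincreasing along all trajectories of the accelerated method of Thm. 3.

*Proof.* An Euler step of length $h/2$ ends at the midpoint of a step of length $h$. By convexity, such a function would not increase along it. All trajectories with step $h/2$ would then be bounded, contrary to Thm. 5(a). ∎

## 6 Conclusion

Explicit Euler can turn a divergent ODE into an accelerated optimizer, and integrating that ODE more accurately destroys convergence. Within the class LG-ODE, a search restricted to convergent flows therefore misses some models whose Euler discretization is accelerated. By Thm. 4, it misses none that has a causal certificate.

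Our example is built for this purpose, and we have not optimized its constants. Divergence is proved for particular initial states, and from rest only for the exact flow. We do not know the smallest number of states, or the smallest dimension, for which the phenomenon occurs.

# Appendix: Proofs

Constants in $O(\cdot)$ may depend on $\varepsilon$ and $\delta$, but not on $h$, $\kappa$ or the integrator. Constants in $O_\varepsilon(\cdot)$ depend only on $\varepsilon$. In particular, $w$ is of exact order $h$. We take $\kappa_0$ so large that $\gamma\le h$.

For fixed $\delta$, the polynomials $D_r$ are pairwise coprime at $h=\gamma=0$. Hence $\alpha_r$ and $\beta_r$ are smooth in $(h,\gamma)$ near the origin. At $h=0$ we have $W_1=W_2=1$, so the partial fractions with $r=1,2$ vanish. Therefore
$$
A,B,C=O(1),\qquad \alpha_r,\beta_r,q_r=O(h)\quad(r=1,2). \tag{8}
$$

## A Proof for Theorem 1

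### A.1 The transfer function near the two frequencies

Let $c_j=ij-hj^2/2$. Factoring the numerator and denominator of $W_j$ gives
$$
W_j(s)=(1+O(h))\,\frac{s-c_j+w_j(1-i)}{s-c_j+w_j(1+i)}\qquad(\operatorname{Im}s\ge0). \tag{9}
$$
Let $F_0$ denote $F$ with $\gamma=0$. For $|p|\le1/2$ it follows that
$$
G(c_j+wp)=F_0(ij)\,\frac{p+\sqrt j(1-i)}{p+\sqrt j(1+i)}+O(h). \tag{10}
$$
The fraction equals $-i(1+ip/\sqrt j)+O_\varepsilon(|p|^2)$. Also,
$$
F_0(i)/K=-\tfrac34i+O_\varepsilon(\delta^2),\qquad F_0(2i)/K=\tfrac32i+O_\varepsilon(\delta^2).
$$
So, for $p=O_\varepsilon(\delta)$,
$$
\begin{aligned}
G(c_1+wp)/K&=-\tfrac34(1+ip)+O_\varepsilon(\delta^2)+O(h),\\
G(c_2+wp)/K&=\tfrac32\big(1+ip/\sqrt2\big)+O_\varepsilon(\delta^2)+O(h).
\end{aligned} \tag{11}
$$

### A.2 Rotating solutions

The following lemma covers the flow and all the integrators at once. Let $-3/\varepsilon^3\le\chi\le1-\varepsilon$, and put
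$$
\sigma=\frac{(1-\chi)\delta}2,\qquad \lambda_*=\frac{8\sqrt2-9}{9-2\sqrt2}\,\sigma>0.37\,\sigma.
$$
Let $\mathcal B$ be the box $|\lambda-\lambda_*|\le\sigma/10$, $|\nu|\le\sigma/10$. For $(\lambda,\nu)\in\mathcal B$ set
$$
s_j=ij+w(\lambda+ij\nu),\qquad p_j=\lambda+j^2\sigma+ij\nu.
$$
Then $s_j-\chi hj^2/2=c_j+wp_j$ and $p_j=O_\varepsilon(\delta)$. Moreover,
$$
w\lambda\ge w\sigma/4\ge\varepsilon h/8. \tag{12}
$$
We write $x^{(j)}$ for the $j$-th coordinate of $x\in\mathbb C^2$.

> **Lemma 7.** Let $(b_l)$ be finitely many weights as in (7). Suppose that vectors $y_l\in\mathbb C^2$ depend continuously on vectors $u_l\in\mathbb C^2$ and on $(\lambda,\nu)\in\mathcal B$. Suppose also that, uniformly in $l$,
> $$y_l^{(j)}=-H(c_j+wp_j)\sum_{l'}b_{l'}u_{l'}^{(j)}+O\big(h\max_{l'}\|u_{l'}\|\big). \tag{13}$$
> Then there are $(\lambda,\nu)\in\mathcal B$ and $(u_l)$ such that $u_l=\nabla\psi(y_l)$ and $\|y_l\|\ge K$ for all $l$.

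*Proof.* Let $\|u_l-u^\circ\|\le\sqrt h$ for all $l$, and put $v=(y_1-u^\circ)/K$. By (11) and (13),
$$
v=\Big(\tfrac94(1+ip_1),\ -\tfrac32\big(1+ip_2/\sqrt2\big)\Big)+O_\varepsilon(\delta^2)+O(\sqrt h). \tag{14}
$$
Define the trigonometric polynomial $J(t)=\langle U(t)u^\circ,v\rangle$, and let $k_0=\frac34(9-2\sqrt2)$. Up to the error terms in (14),
$$
\begin{aligned}
J'(0)&=3\operatorname{Im}v^{(1)}+2\operatorname{Im}v^{(2)}=\tfrac{27}4(\lambda+\sigma)-\tfrac3{\sqrt2}(\lambda+4\sigma)=k_0(\lambda-\lambda_*),\\
J(0)&=3\operatorname{Re}v^{(1)}+\operatorname{Re}v^{(2)}=\tfrac{27}4(1-\nu)-\tfrac32(1-\sqrt2\,\nu)=\tfrac{21}4-k_0\nu.
\end{aligned}
$$
Consider the continuous map
$$
\lambda\mapsto\lambda-\frac{J'(0)}{k_0},\qquad \nu\mapsto\nu+\frac{J(0)-21/4}{k_0},\qquad u_l\mapsto u^\circ+\nabla\psi(y_l)-\nabla\psi_0(y_1).
$$
The new value of $(\lambda,\nu)$ is $(\lambda_*,0)+O_\varepsilon(\delta^2)+O(\sqrt h)$. Since $\sigma\ge\varepsilon\delta/2$, it lies in $\mathcal B$ when $\delta$, and then $h$, are small. By (13), $y_l=O(1)$ and $y_l-y_1=O(h)$. So the new $u_l$ is within $O(h)\le\sqrt h$ of $u^\circ$.

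The map therefore sends a compact convex set to itself, and Brouwer's theorem gives a fixed point. At this point, $J'(0)=0$ and $J(0)=21/4$.

By (14), $J$ is as close as we wish in $C^2$ to $J_*(t)=\frac34(9\cos t-2\cos2t)$. We have
$$
J_*(0)-J_*(t)=\tfrac34(1-\cos t)(5-4\cos t)\ge\tfrac34(1-\cos t).
$$
Thus $J_*$ has a unique maximum modulo $2\pi$, at $0$, and it is nondegenerate. Since $J'(0)=0$, the global maximum of $J$ is also at $0$. Consequently,
$$
\Theta(Kv)=\langle u^\circ,Kv\rangle=21K/4,
$$
and $u^\circ$ is a subgradient of $2\Theta^2/(21K)$ at $Kv$. The optimality condition for the Moreau envelope now gives
$$
\nabla\psi_0(y_1)=\nabla\psi_0(Kv+u^\circ)=u^\circ.
$$
The fixed-point equation for $u_l$ becomes $u_l=\nabla\psi(y_l)$. The bound $\|y_l\|\ge K$ follows from (14). ∎

### A.3 Part (a)

Apply Lemma 7 with $\chi=0$, a single weight, and $y^{(j)}=-H(s_j)u^{(j)}$. Define
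$$
Z^{(j)}(t)=e^{s_jt}(s_jI-A)^{-1}Bu^{(j)}.
$$
This solves the linear equation with input $e^{w\lambda t}U((1+w\nu)t)u$, and its output is
$$
X(t)=e^{w\lambda t}U((1+w\nu)t)y.
$$
By (3), the input equals $\nabla\psi(X(t))$. So $Z$ solves 4M-ODE, and (12) gives the growth rate. By (3), every positive multiple of $Z$ is also a solution. ∎

### A.4 Part (b)

We add a fifth coordinate $\xi$ and use it as a clock. While it crosses a fixed interval, a small perturbation of the objective steers the other four coordinates onto the solution of part (a).

*The clock.* Start $\xi$ at rest at $1$, so that $P_r=-1/((\kappa-1)g_r)$ and $\dot P_r=0$. Use the input $u(\xi)=\varsigma\xi$.

For $\varsigma=0$ the oscillators evolve freely, and
$$
P_0(t)=-\frac{(1+\gamma t)e^{-\gamma t}}{(\kappa-1)\gamma^2}.
$$
For fixed $h$, the other oscillators and their first two derivatives are bounded by a constant times $1/\kappa$. Since $\xi(0)=1$, we have $\alpha_0/((\kappa-1)\gamma^2)\to1$ as $\kappa\to\infty$. Since $\gamma\asymp\kappa^{-1/2}$, it follows that $\xi(t/\gamma)\to(1+t)e^{-t}$ uniformly on $[0,\infty)$, together with its first derivative.

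Hence, for large $\kappa$, the times with $\xi(t)\in[\frac13,\frac23]$ form one compact interval $I$, on which $\dot\xi<0$. All eigenvalues of $A$ have negative real part, so this remains true for a small $\varsigma>0$. Fix such a $\varsigma$.

*Steering.* The pair $(A,B)$ is controllable because the $D_r$ are coprime. So there is a smooth input $\bar u(t)\in\mathbb R^4$, with state $\bar Z$ and output $\bar X$, such that:

- input and state vanish until shortly after $I$ begins;
- they agree with those of part (a) from shortly before $I$ ends.

The defect $e=\bar u-\nabla\psi(\bar X)$ is Lipschitz, with compact support inside $I$. On $I$, regard $e$ and $\bar X$ as functions of $\xi$, and extend $e$ by zero.

*The perturbation.* We use Whitney's extension theorem (Stein, 1970, Ch. VI). Suppose that bounded values and gradients are prescribed on a closed set, with Lipschitz gradients and quadratically bounded first-order Taylor remainders. The theorem states that they extend to a function with Lipschitz gradient.

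On the line $x=0$ in $\mathbb R^4\times\mathbb R$, prescribe the value $0$ and the gradient $(e(\xi),0)$. The remainders vanish, so the theorem applies. After multiplying by a cutoff, we obtain an extension $b$ with Lipschitz gradient and compact support in $\mathbb R^4\times(\frac13,\frac23)$. For $\eta>0$ put
$$
b_\eta(x,\xi)=\eta\,b\big(x-\eta\bar X(\xi),\xi\big)+\eta^2\int_0^\xi\langle e,\bar X'\rangle.
$$
Its gradient vanishes for $\xi\notin(\frac13,\frac23)$. On the curve $x=\eta\bar X(\xi)$ it equals $(\eta e(\xi),0)$. Its Lipschitz constant tends to $0$ with $\eta$.

The function $\psi$ is $h$-strongly convex and $(1-h)$-smooth. Therefore
$$
\Psi(x,\xi)=\psi(x)+\tfrac\varsigma2\xi^2+b_\eta(x,\xi)
$$
is convex and $1$-smooth for small $\eta$. Let $f=\frac\mu2\|\cdot\|^2+(L-\mu)\Psi$, which belongs to $\mathcal F_{\mu,L}$.

Since $\nabla\psi(\eta\bar X)+\eta e=\eta\bar u$, the state $\eta\bar Z$ and the clock together solve 4M-ODE on $f$. This solution starts at rest at $(0,1)$ and diverges exponentially. ∎

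## B Proofs for Section 4

### B.1 Proof of Lemma 2

Subtract the equilibrium values from $z$, $x$ and $u$. Then $u=\nabla\varphi(x)$, where $\varphi$ is convex and $1$-smooth, with $\varphi(0)=0$ and $\nabla\varphi(0)=0$. Put
$$
v=x-u,\qquad a(x)=\varphi(x)-\tfrac12\|u\|^2,\qquad b(x)=\langle u,v\rangle-a(x).
$$
For any two points $x,x'$ we have (Nesterov, 2004, Thm. 2.1.5)
$$
\varphi(x')\ge\varphi(x)+\langle u,x'-x\rangle+\tfrac12\|u'-u\|^2.
$$
This rearranges to $\langle u,v'\rangle\le b(x)+a(x')$. Taking $x=0$ or $x'=0$ shows that $a,b\ge0$.

A tilde denotes multiplication of the $k$-th term by $\rho^{-k}$. Sequences are zero at negative times. Suppose that $\tilde x\in\ell^2$, and let
$$
S_a=\sum_k\rho^{-2k}a(x_k),\qquad S_b=\sum_k\rho^{-2k}b(x_k).
$$
Then $\sum_k\langle\tilde u_k,\tilde v_{k-l}\rangle\le\rho^{-l}S_a+\rho^lS_b$, with equality for $l=0$. Viewing $M$ as a convolution operator, we obtain
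$$
\langle\tilde u,M\tilde v\rangle\ge M(\rho)S_a+M(1/\rho)S_b\ge0. \tag{15}
$$

EE can be written as $\tilde x=y-\mathcal H\tilde u$, where $y_k=-CT^kz_0$. Here $\mathcal H$ is the bounded, strictly causal convolution with symbol $H((\rho\zeta-1)/h)$. Thus $\tilde v=y-(I+\mathcal H)\tilde u$.

The first two conditions in (5) give $\sum_{l\ne0}m_l\le m_0$, so $\|M\|\le2m_0$. By Parseval's identity, (5) and (15),
$$
c\|\tilde u\|^2\le\langle\tilde u,M(I+\mathcal H)\tilde u\rangle\le\langle\tilde u,My\rangle\le2m_0\|\tilde u\|\|y\|.
$$
Hence
$$
\|\tilde u\|\le\frac{2m_0}c\|y\|,\qquad \|\tilde x\|\le C_2\|y\|,\qquad C_2:=1+\frac{2m_0\|\mathcal H\|}c. \tag{16}
$$

We remove the assumption $\tilde x\in\ell^2$ by the homotopy argument of Megretski and Rantzer (1997). Replace $\varphi$ by $t\varphi$ with $t\in[0,1]$, and allow any $y\in\ell^2$. Call $t$ *good* if the solution $\tilde x$ is in $\ell^2$ for every such $y$. The value $0$ is good, and (16) holds for every good $t$.

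Let $t$ be good. A solution for $t'$ is also a solution for $t$, with $y$ replaced by
$$
y-(t'-t)\mathcal H\big(\rho^{-k}\nabla\varphi(x_k)\big)_k.
$$
By causality, its norm over the first $n$ terms satisfies
$$
\|\tilde x\|_n\le C_2\big(\|y\|+|t'-t|\,\|\mathcal H\|\,\|\tilde x\|_n\big).
$$
So $t'$ is good whenever $C_2\|\mathcal H\||t'-t|\le1/2$. After finitely many such steps, $t=1$ is good.

Finally,
$$
\tilde z_k=T^kz_0+\frac h\rho\sum_{l<k}T^{k-1-l}B\tilde u_l.
$$
The lemma follows from the Cauchy–Schwarz inequality, (16), and the bound $\|y\|^2\le\|C\|^2\|z_0\|^2\sum_l\|T^l\|^2$. ∎

### B.2 Proof of Theorem 3

Let $\rho^2=1-h\gamma$, and let $M$ be given by (6). It has the required signs, and $M(\rho)=0$, $M(1/\rho)=\gamma$.

**Step 1: the spectrum.** The double root of $D_0$ gives the double eigenvalue $\rho^2$ of $I+hA$. For the other roots $s$,
$$
|1+hs|^2=\begin{cases}1-2hw_j+O(h^3)&\text{for }D_j,\ j=1,2,\\ 1-h/K+5h^2&\text{for }D_3.\end{cases}
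$$
These numbers are less than $1$ for small $h$, and they do not depend on $\kappa$. For large $\kappa$, the matrix $T$ therefore has the double eigenvalue $\rho$, and its other eigenvalues lie in a fixed disc of radius less than $1$.

By (2), $1-\rho\asymp\kappa^{-1/2}$. Cramer's rule then bounds $\|(\zeta I-T)^{-1}\|$ on the unit circle by a constant times $\kappa$. Parseval's identity gives
$$
\sum_l\|T^l\|^2\le C_3\kappa^2, \tag{17}
$$
with $C_3$ independent of $\kappa$.

It remains to prove the last condition in (5), with $c$ independent of $\kappa$. By symmetry, take $\zeta=e^{ih\omega}$ with $0\le\omega\le\pi/h$. Steps 2–4 treat the limit $\gamma=0$, $\rho=1$, in which
$$
s=\frac{\zeta-1}h,\qquad \frac s\zeta=-\bar s,\qquad M=\frac s\zeta+S,\qquad S=\frac{\sin^2\pi\omega}{2\pi^2w^2}.
$$
Write $E=MW_0W_1W_2$, so that $MG=FE$.

**Step 2: $0\le\omega\le1/2$.** Put $e=2w^2$ and $\vartheta=\sin^2(\pi\omega)/(\pi|s|)^2$. Then $S=\vartheta|s|^2/e$, $\vartheta\ge4/\pi^2$ and $\vartheta=1+O(\omega^2)$. Using $-s^2=\zeta|s|^2$, we get
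$$
MW_0=\frac{(e-\vartheta s)(e+s)}{e\zeta}=\frac{e^2+\vartheta\zeta|s|^2+e(1-\vartheta)s}{e\zeta}=\frac{e^2+\vartheta|s|^2}e\,\big(1+O(h\omega)\big).
$$
Also, $W_j=1+4jw_j/D_j=W_j(0)(1+O(h\omega))$. So $E$ extends continuously to $\omega=0$, and
$$
\operatorname{Re}E>0,\qquad |\operatorname{Im}E|\le O(h\omega)\operatorname{Re}E. \tag{18}
$$

**Step 3: $|\omega-j|\le1/2$, for $j=1,2$.** Put $x=\omega-j$. Then
$$
s-c_j=ix+O\big(h(|x|+h)\big),
$$
while $|ix+w_j(1\pm i)|$ is of exact order $|x|+h$. The two factors $W_r$ with $r\ne j$ are $1+O(h)$. We also have the identity
$$
\big(ix+w_j(1-i)\big)\,\overline{\big(ix+w_j(1+i)\big)}=x^2-2ijw^2.
$$
By (9), $W_0W_1W_2$ is therefore a positive multiple of $(x^2-2ijw^2)(1+O(h))$. Moreover, $M=(S+i\omega)(1+O(h))$.

Let $t=x^2/(2jw^2)$. Then $S/\omega=rt$, where
$$
r=\frac j\omega\Big(\frac{\sin\pi x}{\pi x}\Big)^2,\qquad \log r=O(|x|).
$$
The derivative of $\operatorname{arccot}t$ with respect to $\log t$ is $-t/(1+t^2)$. Hence
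$$
\arg E=\operatorname{arccot}(rt)-\operatorname{arccot}t+O(h)=O\Big(\frac{|x|\,t}{1+t^2}\Big)+O(h)=O(h),
$$
where the last equality uses $|x|=w\sqrt{2jt}$.

On the imaginary axis, $\operatorname{Re}(s/D_3)\ge0$, so $\operatorname{Re}F_0\ge1$. In the present range, $F=F_0(i\omega)+O(h)=O(1)$. It follows that $\operatorname{Re}(FE)>0$ for small $h$.

**Step 4: $5/2\le\omega\le\pi/h$.** Here $|s|\ge2.4$ and $W_0W_1W_2=1+O(h/|s|)$. The point
$$
\frac1s=-\frac h2-\frac{ih}2\cot\frac{h\omega}2
$$
lies within $h/2$ of the segment $-i[0,2/5]$. Both $F$ and $s(F-1)=K+Ks^2/D_3$ are smooth functions of $1/s$ near this segment.

On the segment, $\operatorname{Re}F\ge1$. There we also have $\operatorname{Re}[s(F-1)]\ge K$, because $(5/2)^2>5$. Therefore
$$
\operatorname{Re}G\ge1-O(h),\qquad \operatorname{Re}[s(G-1)]\ge K-O(h),\qquad s(G-1)=O(1).
$$
Now use $S\ge0$, $\operatorname{Re}(s/\zeta)=h|s|^2/2$ and $|\zeta^{-1}-1|=h|s|$:
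$$
\operatorname{Re}(MG)\ge\operatorname{Re}\frac{sG}\zeta\ge\frac{h|s|^2}2+K-O(h|s|)\ge K-O(h)>0.
$$

**Step 5: finite $\kappa$.** Fix $h$, and let $s=(\rho\zeta-1)/h$. For $\omega\in[1/2,\pi/h]$, the product $MG$ is continuous in $(\rho,\omega)$ near $\rho=1$. By Steps 3–4 and compactness, its real part has a positive lower bound for all $\rho$ close to $1$.

For $\omega\in[0,1/2]$, note that $s+\gamma=\rho(\zeta-\rho)/h$, and that the Laurent polynomial $M$ vanishes at $\zeta=\rho$. The pole of $W_0$ thus cancels, and $E$ is smooth in $(\rho,\omega)$ up to $\rho=1$. It is real at $\omega=0$, so $\operatorname{Im}E/\omega$ is continuous as well. Hence (18) persists for $\rho$ close to $1$, with $\operatorname{Re}E$ bounded below independently of $\kappa$.

In this range,
$$
\operatorname{Re}\frac1{s+\gamma}\ge-\frac h{\rho(1+\rho)},\qquad \frac1{|s+\gamma|}\le\frac h{\rho\sin h\omega},\qquad s=i\omega+O(h).
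$$
So $\operatorname{Re}F\ge1-O(h)$ and $\omega|\operatorname{Im}F|=O(1)$. Together with (18), this gives
$$
\operatorname{Re}(FE)\ge(1-O(h))\operatorname{Re}E.
$$

Thus $M$ is a certificate. Its coefficient $m_0$ is bounded, and $c$ is bounded below, independently of $\kappa\ge\kappa_0$. The theorem follows from Lemma 2, (17) and $1-\rho\asymp\kappa^{-1/2}$. ∎

## C Proof for Theorem 5

### C.1 Part (a)

Use the notation of App. A.2, with $\chi=0$ for SIE. For a Runge–Kutta method, (7) and $\tau\le h/\varepsilon$ give $|\chi|\le3/\varepsilon^3$. By (8), implicit stage equations are contractions for small $h$, so each step is uniquely defined.

Let $\Lambda_j=e^{\tau s_j}$, so that
$$
\Lambda=\operatorname{diag}(\Lambda_1,\Lambda_2)=e^{\tau w\lambda}U(\tau(1+w\nu)).
$$
Treat the values $u_l$ of $u$ at the stages as free inputs, and impose $z_1=\Lambda z_0$. We show below that this determines $z_0$, and that the points $y_l$ at which the gradient is evaluated satisfy (13). The same estimate holds for $x_0$.

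Lemma 7 then yields a true step of the integrator on $f_\sharp$ with $z_1=\Lambda z_0$ and $x_0\ne0$. By (3), $z_k=\Lambda^kz_0$ for all $k$, and positive multiples of this trajectory are trajectories too. The growth rate follows from (12).

**Runge–Kutta methods.** We compute the response to a geometric input, as in convolution quadrature (Lubich and Ostermann, 1993). Fix a coordinate $j$, and let $\mathbf u=(u_l^{(j)})_l$ and $\mathsf A=(a_{il})$. Fix a radius $r_0=O(1)$ with $r_0\ge2\|A\|+6$.

For $|s|\le2r_0$, the matrix $Q(s)=(I-\tau s\mathsf A)^{-1}$ is $I+O(\tau)$ in the maximum row-sum norm. The stability function is
$$
R(\tau s)=1+\tau s\,b^\top Q(s)\mathbf 1=1+\tau s+\tau^2s^2\,b^\top\mathsf A\mathbf 1+O(\tau^3).
$$
By Rouché's theorem, the equation $R(\tau\hat s)=\Lambda_j$ has exactly one root with $|\hat s|\le r_0$. Comparing expansions gives
$$
\hat s=s_j+\tau\big(\tfrac12-b^\top\mathsf A\mathbf 1\big)s_j^2+O(h^2)=c_j+wp_j+O(h^2).
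$$
In particular, $\hat s$ is not a root of any $D_r$. By (10),
$$
H(\hat s)=H(c_j+wp_j)+O(h)=O(1).
$$

For the scalar equation $\dot z=sz+u$, the vector of stages is $Q(s)(z\mathbf 1+\tau\mathsf A\mathbf u)$. The next iterate is $R(\tau s)z+\tau b^\top Q(s)\mathbf u$. Setting it equal to $\Lambda_jz$, we find that stage $l$ equals $Y_l(s)/(\hat s-s)$, where
$$
Y_l(s)=\frac{\tau(\hat s-s)}{R(\tau\hat s)-R(\tau s)}\,(Q\mathbf 1)_l\,b^\top Q\mathbf u+\tau(\hat s-s)(Q\mathsf A\mathbf u)_l.
$$
This function is analytic on $|s|\le r_0$, where it equals $b^\top\mathbf u+O(\tau\|\mathbf u\|_\infty)$.

For 4M-ODE, the corresponding stage is $Y_l(A)(\hat sI-A)^{-1}B$. The analytic function $(Y_l(s)-Y_l(\hat s))/(\hat s-s)$ is $O(\tau\|\mathbf u\|_\infty)$ on the circle $|s|=r_0$. By Cauchy's formula, so is its value at $A$. Hence
$$
y_l^{(j)}=-Y_l(\hat s)H(\hat s)+O(\tau\|\mathbf u\|_\infty),
$$
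which gives (13). To obtain the same estimate for $x_0$, add a stage with zero coefficients and zero weight.

**Semi-implicit Euler.** There is a single input $u$. Put $s_+=(\Lambda_j-1)/\tau$. In coordinate $j$, the condition $z_1=\Lambda z_0$ reads
$$
V_r=s_+P_r,\qquad (s_+^2+q_rs_++g_r\Lambda_j)P_r=u^{(j)}.
$$
We have $s_+/\Lambda_j=s_j+O(h)$ and $s_+^2/\Lambda_j=s_j^2+O(h^2)$. Therefore
$$
\hat x^{(j)}=-\sum_r\frac{\alpha_r+\beta_rs_j+O(h|\beta_r|)}{D_r(s_j)+O(h^2+q_rh)}\,u^{(j)}.
$$
For $r=0,3$, the denominator is bounded away from zero and the errors are $O(h)$. For $r=1,2$, (8) shows that the numerator is $O(h)$ and both errors are $O(h^2)$, while $|D_r(s_j)|$ is at least a constant times $h$.

In each case the errors change the fraction by $O(h)$. Thus
$$
\hat x^{(j)}=-\big(H(s_j)+O(h)\big)u^{(j)},
$$
which is (13) with $\chi=0$. The same bounds give $x_0-\hat x=\tau\sum_r\alpha_rV_r=O(h\|u\|)$. ∎

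### C.2 Part (b)

Let $f(x)=\frac12(\mu+t(L-\mu))x^2$ with $t=4/(3K)\in(0,1)$, so that $u(x)=tx$. Every zero of $1+tH$ is an eigenvalue of the resulting linear ODE, and its eigenvector $(sI-A)^{-1}B$ has nonzero output. By (11), for $|p|\le\varepsilon\delta/4$,
$$
1+tH(c_1+wp)=-ip+O_\varepsilon(\delta^2)+O(h).
$$
Rouché's theorem gives a zero in this disc. The corresponding eigenvalue $s$ satisfies $2\operatorname{Re}s\ge-(1+\varepsilon/2)h$ and $|s|^2=1+O(h)$. Hence, for every $\tau\ge(1+\varepsilon)h$,
$$
|1+\tau s|^2-1=\tau\big(2\operatorname{Re}s+\tau|s|^2\big)>0.
$$
Explicit Euler with step $\tau$ therefore has an exponentially divergent trajectory. ∎
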